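\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\CW{\mathcal{W}}
\def\CU{\mathcal{U}}
\def\CV{\mathcal{V}}
\def\CS{\mathcal{S}}
\def\CC{\mathcal{C}}
\def\CK{\mathcal{K}}
\def\hd{{\rm hdmx}}
\def\eps{\varepsilon}
\def\gap{{\rm gap}}
\def\dist{{\rm dist}}
\def\supp{{\rm supp}}

\begin{document}

\title{Block Coordinate Descent for 0/1 Deep Neural Networks:\\
Finite Termination and a Sharp Threshold for Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhou, Li, and Xiu train deep neural networks with the step activation (0/1 DNNs) by applying block coordinate descent (BCD) to a penalty model. Their convergence theorem concerns accumulation points only. It needs a step size outside the range of their inner solver, and an assumption on the unknown limit. We remove both conditions and determine the behavior of the whole sequence. On their model, with its one-sided limits made precise, BCD reaches a global minimizer from every initial point within an explicit number of sweeps. This minimizer is the zero network. We therefore extend the analysis to the same model with a margin $\eps>0$ on the pre-activations, adding a safeguard to the update of the output labels. For all data and all parameters, the activation patterns and supports change only polynomially many times, and the whole sequence converges to a stationary point. If an explicit number $\theta$, known before training, is at most one, then the convergence is linear and the limit is a strict local minimizer. The threshold is sharp: linear convergence can fail for every $\theta>1$. For suitable penalties, the objective also bounds that of the true 0/1 network from above.
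\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{hreshold} units are the oldest model of an artificial neuron \cite{MP43}. Their derivative is zero wherever it exists, so the chain rule cannot train a network built from them. Zhang, Zhou, Li, and Xiu \cite{ZZLX} avoid the chain rule by giving every layer its own variables and minimizing a penalty function one block at a time. This paper determines where that method goes and how fast it gets there.

\subsection{0/1 DNNs with $\ell_{2,0}$-regularization}
Consider $h\ge2$ layers with widths $d_0,\ldots,d_h$, where $d_h\ge2$, and weights $\CW=(W_1,\ldots,W_h)$, $W_i\in\R^{d_i\times d_{i-1}}$. The $N$ inputs are the columns of $X$, and their one-hot labels $y_s$ are the columns of $Y$. The map $(\cdot)_{0/1}$ sends positive entries to $1$ and the others to $0$. The map $(\cdot)_\hd$ sends the maximal entries of each column to $1$ and the others to $0$. The training objective is
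\begin{equation}\label{P}
P(\CW):=\frac1{2N}\big\|Y-(W_h(\cdots(W_1X)_{0/1}\cdots)_{0/1})_\hd\big\|^2+g(\CW),\qquad
g(\CW):=\sum_{i=1}^h\Big(\lambda\|W_i\|_{2,0}+\frac\gamma2\|W_i\|^2\Big),
\end{equation}
where $\lambda,\gamma>0$ and $\|W\|_{2,0}$ is the number of nonzero columns of $W$. With $V_0:=X$ and penalty parameters $\tau,\pi>0$, the model of \cite{ZZLX} is to minimize
\begin{equation}\label{F}
F(\CW,\CU,\CV):=\frac1{2N}\|Y-(U_h)_\hd\|^2+g(\CW)+\frac\tau2\sum_{i=1}^h\|U_i-W_iV_{i-1}\|^2+\frac\pi2\sum_{i=1}^{h-1}\|V_i-(U_i)_{0/1}\|^2 .
\end{equation}

\subsection{Prior Arts}
{\bf a) BCD for 0/1 DNNs.} The closest result is \cite[Theorem 4]{ZZLX}, and we know of no later improvement of it. There, each weight update is a fixed point of a proximal gradient map with a step size $t$. For $t>1/\gamma$, the theorem asserts that the objective values converge and that the successive differences of $\CW^k$ and $\CV^k$ vanish. It also asserts that an accumulation point is stationary if no column of $W_h^*V_{h-1}^*$ has a tied maximum. It gives neither convergence of the sequence nor a rate. Moreover, the inner solver is shown to converge only for $t<1/(\tau\|V\|_2^2+\gamma)$ \cite[Theorem 3]{ZZLX}, which excludes $t>1/\gamma$.

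{\bf b) BCD for continuous activations.} Layer-wise splitting was developed in \cite{CW14,Taylor16,ZB17}. Zeng et al. \cite{Zeng19} prove convergence to a critical point for locally Lipschitz activations and convex regularizers, using the Kurdyka--\L ojasiewicz (KL) method \cite{AB09,ABS13,BST14}. Xu, Bao, and Xing \cite{XBX} obtain local rates in terms of the KL exponent, which is left undetermined. Akiyama \cite{Aki25} reaches global minima for linearly independent inputs, with strictly increasing Lipschitz activations or with ReLU and skip connections. None of these results covers \eqref{F}, which is not even lower semi-continuous.

{\bf c) Scaling, margins, and fixed patterns.} Several of our ingredients have precedents. Ergen et al. \cite{Ergen23} use the scale invariance of threshold units under weight decay to derive convex reformulations. Friesen and Domingos \cite{FD18} observe that fixing the hidden targets splits a threshold network into perceptrons. Elser and Lal \cite{EL26} impose margins on threshold units in a projection method, and Zheng et al. \cite{Zheng26} restore semi-continuity in Heaviside problems by an $\eps$-approximation. Our layer problem is a version, with a polyhedral target, of Tikhonov-regularized total least squares \cite{BB06}; alternating methods for such problems are analyzed by the KL method in \cite{BST16}. Certifying global optimality of a factorized problem through a multiplier is familiar from low-rank optimization \cite{BM03}.

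\subsection{Motivation and contributions}
We want a convergence theorem whose hypotheses can be checked before training and whose conclusion describes the whole sequence. We embed \eqref{F} in a family of models indexed by a margin $\eps\ge0$, in which $\eps=0$ is the setting of \cite{ZZLX}.
\begin{itemize}[leftmargin=22pt]
\item[C1)] For $\eps=0$, we strengthen subsequential stationarity to a global linear rate and finite termination at a global minimizer (Theorem \ref{T1}). This covers the weight update of \cite[Theorem 4]{ZZLX} as well as a single short proximal gradient step. The minimizer is the zero network. We also show that \eqref{F} itself has no stationary point in the sense of \cite{ZZLX}, so the last assertion of their theorem, read literally, can hold only vacuously.
\item[C2)] For $\eps>0$, we bound the number of changes of activation patterns and supports by a polynomial, and prove that the whole sequence converges to a stationary point (Theorem \ref{T2}). The hidden blocks are minimized exactly, with no proximal term and with arbitrary tie-breaking. Theorem \ref{T4} relates the limit to the true objective \eqref{P} and gives conditions that exclude the zero network.
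\item[C3)] We identify an explicit number $\theta$ such that $\theta\le1$ implies linear convergence to a strict local minimizer, for all data and all initial points. For $\theta<1$ we also obtain a non-asymptotic $O(\log(1/\delta))$ bound on the number of sweeps needed for accuracy $\delta$. The threshold $1$ cannot be increased (Theorem \ref{T3}).
\end{itemize}

\subsection{Organization and notation}
Section II introduces the family of models, and Section III treats its sub-problems. Section IV contains the algorithm and the theorems. All proofs are in the Appendix.

We write $[n]:=\{1,\ldots,n\}$, $t_+:=\max\{t,0\}$, and $\log_+t:=\log\max\{t,1\}$. The norm $\|\cdot\|$ is the Euclidean norm of a vector, a matrix, or a tuple of matrices, and $\|\cdot\|_2$ is the spectral norm. The $c$th unit vector is $e_c$, and $\Pi_\CC$ is the projection onto a closed convex set $\CC$. The support $\supp W$ is the set of indices of the nonzero columns of $W$. The matrix $A_T$ is obtained from $A$ by setting the columns outside $T$ to zero.

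\section{Model Reformulation}
\subsection{Model reformulation}
The $U$-blocks of \eqref{F} need not have minimizers. In \cite{ZZLX} this is handled by one-sided limits such as $u\to0^+$, a value that counts as zero in the quadratic terms but still activates the neuron. We make this precise by recording the activations as variables.

A \emph{pattern} is a tuple $\CS=(S_1,\ldots,S_h)$ with $S_i\in\{0,1\}^{d_i\times N}$, where the columns of $S_h$ are one-hot. Put $S_0:=X$. For $\eps\ge0$, let $\CK_c:=\{u\in\R^{d_h}:u_c-u_j\ge\eps\ \forall j\ne c\}$ and define the polyhedra
\begin{align*}
\CC_i(S)&:=\{U:(2S_{js}-1)U_{js}\ge\eps\ \ \forall j,s\},\qquad i\in[h-1],\\
\CC_h(S)&:=\{U:U_{:s}\in\CK_c\text{ whenever }S_{:s}=e_c\}.
\end{align*}
A point $Z=(\CW,\CU,\CV,\CS)$ is \emph{feasible} if $U_i\in\CC_i(S_i)$ for all $i\in[h]$. Over the feasible points we minimize
\begin{equation}\label{Fe}
F_\eps(Z):=\frac1{2N}\|Y-S_h\|^2+g(\CW)+\frac\tau2\sum_{i=1}^h\|U_i-W_iV_{i-1}\|^2+\frac\pi2\sum_{i=1}^{h-1}\|V_i-S_i\|^2 .
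\end{equation}

For $\eps=0$, the minimum of $F_0$ over the feasible $\CS$ is the lower semi-continuous hull of $F$. Indeed, every point of $\CC_i(S)$ is a limit of points whose step or hardmax value is $S$, and a tie in the hardmax can always be broken so as to lower the loss. For $\eps>0$, the pattern is a locally constant function of $\CU$, and \eqref{Fe} is the restriction of $F$ to pre-activations with margin $\eps$.

The distance $a_i:=\dist(0,\CC_i(S_i))$ does not depend on the pattern. The point of $\CK_c$ nearest to the origin is $\eps(e_c-\mathbf 1/d_h)$, so
\[
a_i=\eps\sqrt{Nd_i}\quad(i<h),\qquad a_h=\eps\sqrt{N(1-1/d_h)} .
\]
The rate of convergence will be governed by
\begin{equation}\label{theta}
\theta:=\frac{\tau\max\{a_2,\ldots,a_h\}}{\sqrt{\gamma\pi}} .
\end{equation}

\subsection{Induced sub-problems}
Let $B_i:=W_iV_{i-1}$ and $\Phi(W;U,V):=\frac\tau2\|U-WV\|^2+\frac\gamma2\|W\|^2$. The blocks of \eqref{Fe} lead to
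\begin{align}
&\min_{S,\ U\in\CC_h(S)}\ \tfrac1{2N}\|Y-S\|^2+\tfrac\tau2\|U-B_h\|^2,\label{subOut}\\
&\min_{S,\ U\in\CC_i(S)}\ \tfrac\pi2\|V_i-S\|^2+\tfrac\tau2\|U-B_i\|^2,&&i\in[h-1],\label{subIn}\\
&\min_W\ \Phi(W;U_i,V_{i-1})+\lambda\|W\|_{2,0},&&i\in[h],\label{subW}\\
&\min_V\ \tfrac\tau2\|U_i-W_iV\|^2+\tfrac\pi2\|V-S_{i-1}\|^2,&&2\le i\le h.\label{subV}
\end{align}
We also group the continuous variables by layer, as $z_i:=(W_i,U_i,V_{i-1})$. Then
\begin{equation}\label{split}
F_\eps(Z)=\frac1{2N}\|Y-S_h\|^2+\sum_{i=1}^h\big(\lambda\|W_i\|_{2,0}+f_i(z_i)\big),\qquad
f_i(W,U,V):=\Phi(W;U,V)+\frac\pi2\|V-S_{i-1}\|^2 .
\end{equation}
Once the pattern and index sets $T_i\subseteq[d_{i-1}]$ are fixed, we are left with $h$ independent \emph{layer problems}
\begin{equation}\label{layer}
\min_{z\in\Omega_i}f_i(z),\qquad \Omega_i:=\{(W,U,V):\supp W\subseteq T_i,\ U\in\CC_i(S_i)\},
\end{equation}
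with the further constraint $V=X$ in $\Omega_1$. They are nonconvex in general, and their minima are attained because $f_i$ is coercive.

Throughout, $F^0$ is the value of $F_\eps$ at a feasible initial point, and
\[
\rho:=1+\|X\|+\sqrt{N\max\nolimits_id_i}+\sqrt{2F^0/\min\{\gamma,\tau,\pi\}} .
\]
All terms of \eqref{Fe} are nonnegative, so $F_\eps(Z)\le F^0$ implies
\begin{equation}\label{bounds}
\|W_i\|,\ \|V_{i-1}\|,\ \|S_{i-1}\|,\ \|U_i-W_iV_{i-1}\|\le\rho,\qquad\|U_i\|\le2\rho^2,\qquad i\in[h].
\end{equation}

\section{Solving Sub-problems}
\subsection{Solutions to sub-problem (\ref{subOut})}
This problem separates over the samples. For the $s$th column $b$ of $B_h$, the cost of the label $c$ is
\[
\psi_s(c):=\tfrac1{2N}\|y_s-e_c\|^2+\tfrac\tau2\dist^2(b,\CK_c).
\]
The projection $u=\Pi_{\CK_c}(b)$ is computed as in multiclass support vector machines \cite{CS01}. Given $u_c$, the best choice of the other entries is $u_j=\min\{b_j,u_c-\eps\}$. Hence $u_c$ is the unique root of $u_c-b_c=\sum_{j\ne c}(b_j+\eps-u_c)_+$.

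Let $\Gamma_s\ge0$ be the cost of the current label of sample $s$ minus $\min_c\psi_s(c)$, and let $\Gamma:=\max_s\Gamma_s$. For a parameter $\eta\ge0$, the \emph{output rule} is the following.
\begin{itemize}
\item If $\Gamma\ge\eta$, every sample receives a label of least cost.
\item If $0<\Gamma<\eta$, one sample with $\Gamma_s=\Gamma$ receives a label of least cost, and the others keep theirs.
\item If $\Gamma=0<\eta$, all labels are kept.
\end{itemize}
In each case we then set $U_h=\Pi_{\CC_h(S_h)}(B_h)$. For $\eta=0$ this is exact minimization of \eqref{subOut}. For $\eta>0$ it prevents simultaneous label changes of small gain, whose effects on the weights could cancel.

\begin{remark}
Theorem 4 of \cite{ZZLX} is stated for exact minimization of the output block, and that is what we analyze when $\eps=\eta=0$. The formula in \cite[Lemma 1]{ZZLX}, which raises one coordinate only, is not an exact minimizer. For $y_s=e_1$ and $b=(0,1)$ it moves $b$ to $(1,1)$, while $(1/2,1/2)$ is closer.
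\end{remark}

\subsection{Solutions to sub-problems (\ref{subIn}) and (\ref{subV})}
Problem \eqref{subIn} separates over the entries. For an entry $b$ of $B_i$, one takes the cheaper of $(S_{js},U_{js})=(1,\max\{b,\eps\})$ and $(0,\min\{b,-\eps\})$. Ties may be broken arbitrarily. Problem \eqref{subV} is $\pi$-strongly convex, and its solution $V$ is determined by the linear equation
\begin{equation}\label{Veq}
H(W_i,U_i,V)=\pi S_{i-1},\qquad H(W,U,V):=\pi V-\tau W^\top(U-WV).
\end{equation}

\subsection{Solving sub-problem (\ref{subW}) approximately}
Fix $U$ and $V$, and write $\Phi_\lambda:=\Phi+\lambda\|\cdot\|_{2,0}$. The proximal gradient map with step size $t>0$ is
\[
\mathcal P_t(W):=\operatorname*{argmin}_A\ m_t(A;W),\qquad
m_t(A;W):=\Phi(W)+\langle\nabla\Phi(W),A-W\rangle+\tfrac1{2t}\|A-W\|^2+\lambda\|A\|_{2,0}.
\]
It keeps the columns of $W-t\nabla\Phi(W)$ of norm above $\sqrt{2t\lambda}$ and sets those of smaller norm to zero; at equality it may do either \cite{BH19}. In particular, $W\in\mathcal P_t(W)$ implies $(\nabla\Phi(W))_{\supp W}=0$.

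\begin{definition}
An update $W\mapsto W^+$ is \emph{admissible} with constants $\zeta,\beta>0$ if
\begin{itemize}[leftmargin=30pt]
\item[(W1)] $\Phi_\lambda(W^+)\le\Phi_\lambda(W)-\frac\zeta2\|W^+-W\|^2$;
\item[(W2)] $\Phi_\lambda(W^+)\le m_\beta(A;W)$ for all $A$;
\item[(W3)] every nonzero column of $W^+$ has norm at least $\sqrt{2\beta\lambda}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{L1}
Let $\|V\|_2\le\rho$. The following updates are admissible.
\begin{itemize}
\item[i)] At least one and at most $J$ applications of $\mathcal P_t$ to $W$, where $\beta\le t\le1/(\tau\|V\|_2^2+\gamma+J\zeta)$.
\item[ii)] Any $W^+$ with $W^+\in\mathcal P_t(W^+)$ and $t>1/\gamma$. Here $\zeta=\gamma-1/t$ and $\beta=1/(\tau\rho^2+\gamma)$.
\end{itemize}
\end{lemma}
Update i) is always available, and update ii) is the one assumed in \cite[Theorem 4]{ZZLX}. Decreasing $\beta$ preserves admissibility. From now on we therefore assume
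\begin{equation}\label{beta}
\beta\le1/(\tau\rho^2+\gamma),\qquad\text{and we put}\quad\mu:=\min\{\zeta,\gamma,\tau,\pi\}.
\end{equation}

\subsection{An error bound for the layer problem (\ref{layer})}
The next lemma is the source of the linear rate. For $\theta<1$, its condition \eqref{cond} holds with $\vartheta=\theta$ however large the residual is. The error bound is therefore valid also in regions where $f_i$ is not convex.

\begin{lemma}\label{L2}
Let $z=(W,U,V)\in\Omega_i$ satisfy $U=\Pi_{\CC_i(S_i)}(WV)$ and $\|W\|,\|V\|\le\rho$. Put $R:=U-WV$ and
\[
G_W:=(\gamma W-\tau RV^\top)_{T_i},\qquad G_V:=H(z)-\pi S_{i-1}\quad(G_V:=0\text{ if }i=1).
\]
\begin{itemize}
\item[i)] We have $\gamma\|W\|^2+\tau\|R\|(\|R\|-a_i)\le\langle G_W,W\rangle$.
\item[ii)] Let $\vartheta\in[0,1)$, and suppose that
\begin{equation}\label{cond}
i=1,\quad\text{or}\quad T_i=\emptyset,\quad\text{or}\quad\tau\min\{\|R\|,a_i\}\le\vartheta\sqrt{\gamma\pi}.
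\end{equation}
Then
\[
f_i(z)-\min_{\Omega_i}f_i\le\frac{2\,(\|G_W\|^2+\|G_V\|^2)}{(1-\vartheta)\mu\beta\gamma}.
\]
\item[iii)] If \eqref{cond} holds, $G_W=0$, and $G_V=0$, then $z$ is the unique solution of \eqref{layer}. Moreover, for all $z'=(W',U',V')\in\Omega_i$ with $\|W'\|\le\rho$,
\[
f_i(z')-f_i(z)\ge\frac{(1-\vartheta)\mu}{8\rho^2}\|z'-z\|^2 .
\]
\end{itemize}
\end{lemma}

\section{Block Coordinate Descent}
\subsection{Algorithmic design}
Algorithm \ref{A} visits the blocks in the order of \cite{ZZLX}, namely $U_h,W_h,V_{h-1},U_{h-1},\ldots,V_1,U_1,W_1$. With $\eps=\eta=0$ and update ii) of Lemma \ref{L1}, it is \cite[Algorithm 2]{ZZLX}, with one-sided limits read as in Section II.

\begin{algorithm}[H]
\caption{BCD for 0/1 DNNs with margin $\eps\ge0$}\label{A}
\begin{algorithmic}[1]
\STATE Choose a feasible $Z^0$, $\eta\ge0$, and $\zeta,\beta>0$.
\FOR{$k=0,1,2,\ldots$}
\FOR{$i=h,h-1,\ldots,1$}
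\STATE Put $B_i^k:=W_i^kV_{i-1}^k$.
\STATE Obtain $(U_i^{k+1},S_i^{k+1})$ from the output rule if $i=h$, and by solving \eqref{subIn} with $(V_i^{k+1},B_i^k)$ if $i<h$.
\STATE Obtain $W_i^{k+1}$ from $W_i^k$ by an update for $\Phi(\,\cdot\,;U_i^{k+1},V_{i-1}^k)$ that is admissible with constants $\zeta,\beta$.
\STATE If $i\ge2$, obtain $V_{i-1}^{k+1}$ by solving \eqref{subV} with $(W_i^{k+1},U_i^{k+1},S_{i-1}^k)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the passage from $Z^k$ to $Z^{k+1}$ \emph{sweep} $k$, and we write $F^k:=F_\eps(Z^k)$. A sweep is \emph{switching} if it changes the pattern or the support of some $W_i$.

\subsection{Convergence analysis}
\begin{definition}\label{D2}
A feasible point $Z^*$ is \emph{stationary} for \eqref{Fe} if two conditions hold. First, each block $(U_i^*,S_i^*)$ and each block $V_i^*$ minimizes $F_\eps$ globally when the other blocks are fixed. Second, there is $t>0$ such that $W_i^*\in\mathcal P_t(W_i^*)$ for all $i\in[h]$, where $\mathcal P_t$ is formed from $\Phi(\,\cdot\,;U_i^*,V_{i-1}^*)$.
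\end{definition}
Replacing $F_\eps$ by $F$ and $(U_i,S_i)$ by $U_i$ gives \cite[Definition 2]{ZZLX}. Our first theorem settles the case studied there.

\begin{theorem}\label{T1}
Let $\eps=\eta=0$, and let $\{Z^k\}$ be generated by Algorithm \ref{A}.
\begin{itemize}
\item[a)] For all $k\ge0$, we have $F^k\le(1+\beta^2\gamma^2/3)^{-\lfloor k/2\rfloor}F^0$.
\item[b)] The sequence is constant for
\[
k\ge3+\frac{8}{\beta^2\gamma^2}\log_+\frac{F^0}\lambda .
\]
Its final point $Z^*$ is a global minimizer of \eqref{Fe}. It satisfies $F_0(Z^*)=0=\inf F$ and $\CW^*=0$.
\item[c)] The function $F$ in \eqref{F} has no stationary point in the sense of \cite[Definition 2]{ZZLX}.
\end{itemize}
\end{theorem}

The cause is scale invariance. Shrinking $(W_i,U_i)$ lowers the quadratic terms of $F$ and leaves the activations unchanged. This does not conflict with the experiments of \cite{ZZLX}, which stop after $35$ sweeps and use a step size with $t\gamma<10^{-11}$. It does show that the model must be changed if BCD is to have a nonzero limit. A positive margin removes the invariance.

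To state the result for $\eps>0$, define
\begin{gather}
L:=\pi+2\gamma\rho+9\tau\rho^3,\qquad K:=\frac{L^2}\mu+\frac{\rho^2}\beta,\qquad
\kappa(\vartheta):=\frac{4K}{(1-\vartheta)\mu\beta\gamma},\nonumber\\
\delta_0:=\min\Big\{\eta,\ \frac1{2N},\ \mu\beta\lambda,\ \frac{\pi^2}{2K},\ \frac{\eps^2}{96KN^2(\eps+\rho^2)^2}\Big\},\qquad
M:=1+\frac{(h+1)F^0}{\delta_0}.\label{M}
\end{gather}
For a feasible $Z$, form the layer problems \eqref{layer} with the pattern of $Z$ and $T_i=\supp W_i$, and put
\[
\gap(Z):=\sum_{i=1}^h\Big(f_i(z_i)-\min_{\Omega_i}f_i\Big).
\]

\begin{theorem}\label{T2}
Let $\eps,\eta>0$, and let $\{Z^k\}$ be generated by Algorithm \ref{A}.
\begin{itemize}
\item[a)] The sequence $\{F^k\}$ is non-increasing, and at most $M$ sweeps are switching.
\item[b)] The whole sequence converges to a stationary point $Z^*$ of \eqref{Fe}. Moreover, $\sum_k\|Z^{k+1}-Z^k\|<\infty$, and $\|Z^k-Z^*\|=O(k^{-p})$ for some $p>0$.
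\item[c)] If $\theta\le1$, then $\|Z^k-Z^*\|=O(q^k)$ for some $q<1$. The limit is a strict local minimizer of \eqref{Fe}. It is also the unique global minimizer among the feasible points with its pattern and supports.
\item[d)] If $\theta<1$, then every non-switching sweep satisfies
\[
\gap(Z^{k+1})\le\big(1-1/\kappa(\theta)\big)\gap(Z^k).
\]
For every $\delta>0$, all but at most
\begin{equation}\label{count}
(M+1)\big(1+\kappa(\theta)\log_+(F^0/\delta)\big)
\end{equation}
iterates satisfy $\gap(Z^k)\le\delta$. Each such iterate lies within distance $\rho\sqrt{8\delta/((1-\theta)\mu)}$ of a strict local minimizer of \eqref{Fe}.
\end{itemize}
\end{theorem}

\begin{remark}
There are exponentially many patterns. In contrast, $M$ and $(1-\theta)\kappa(\theta)$ are bounded by polynomials in $h$, $N$, the widths, $\|X\|$, $F^0$, the parameters, and the reciprocals of the parameters. We have not tried to make these polynomials small. A non-switching sweep with $\gap(Z^k)\le\delta$ has $\|Z^{k+1}-Z^k\|^2\le2\delta/\mu$, by \eqref{dz} below. For $\theta<1$, this stopping test is thus met after $O(\log(1/\delta))$ sweeps, counted from the initial point.
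\end{remark}

The condition in part c) is the best possible one in terms of $\theta$.

\begin{theorem}\label{T3}
For every prescribed value $\theta>1$, there are a two-layer network, data, parameters with this value of \eqref{theta}, and an initial point with the following property. Algorithm \ref{A}, with any $\eta>0$ and one proximal gradient step per weight update, satisfies $\sum_k\|Z^k-Z^*\|=\infty$. In particular, it does not converge linearly.
\end{theorem}

\subsection{Implementation of BCD}
Predictions are made by a forward pass with the weights $\CW$, which need not reproduce the pattern $\CS$. With a margin, the penalty terms pay for every such discrepancy.

\begin{theorem}\label{T4}
Let $\eps>0$ and
\begin{equation}\label{exact}
\frac1\tau+\frac{2F^0}{\gamma\pi}\le\frac{N\eps^2}{2d_h}.
\end{equation}
Then $P(\CW)\le F_\eps(Z)$ for every feasible $Z$ with $F_\eps(Z)\le F^0$. In particular, this holds for all iterates and for the limit in Theorem \ref{T2}.
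\end{theorem}

Condition \eqref{exact} is compatible with $\theta<1$. Take any $\CW^0$ whose forward pass has no zero hidden pre-activation and no tied maximal output. For small $\eps>0$, this forward pass is a feasible point $Z^0$, and $F^0=P(\CW^0)$ does not depend on $\tau$ or $\pi$. Now choose
\[
\tau=\frac{4d_h}{N\eps^2},\qquad\pi>\frac1\gamma\max\Big\{2\tau F^0,\ \tau^2\max_{i\ge2}a_i^2\Big\}.
\]
Then BCD converges linearly to a strict local minimizer of \eqref{Fe}, and $P(\CW^*)\le F_\eps(Z^*)\le P(\CW^0)$. A network with a zero weight matrix outputs the all-ones vector, so its objective is at least $(d_h-1)/2$. Hence no layer of the limit vanishes if $P(\CW^0)<(d_h-1)/2$.

\section{Conclusion}
Without a margin, BCD for 0/1 DNNs terminates at a global minimizer, which is the zero network. With a margin, the whole sequence converges, and $\theta\le1$ is the exact range of $\theta$ in which linear convergence is guaranteed. Two questions remain open. We do not know whether Theorem \ref{T2} holds without the safeguard $\eta>0$. We also make no claim that the final pattern is globally optimal when $\eps>0$. A large $\pi$ secures the linear rate but discourages changes of the hidden patterns, and this trade-off deserves a numerical study.

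\appendices
\section{Proofs of all theorems}

\subsection{Proof of Lemma \ref{L1}}
The gradient of $\Phi$ is Lipschitz with constant $\ell:=\tau\|V\|_2^2+\gamma$. Hence, for all $A$, $W$, and $t>0$,
\begin{equation}\label{major}
\Phi_\lambda(A)\le m_t(A;W)-\tfrac12(1/t-\ell)\|A-W\|^2 .
\end{equation}

i) Since $m_t(W;W)=\Phi_\lambda(W)$, each step lowers $\Phi_\lambda$ by at least $J\zeta/2$ times its squared length. Summing over at most $J$ steps and using the Cauchy--Schwarz inequality gives (W1). If $W'$ is the result of the first step, then
\[
\Phi_\lambda(W^+)\le\Phi_\lambda(W')\le m_t(W';W)\le m_t(A;W)\le m_\beta(A;W)
\]
for all $A$, which is (W2). Property (W3) follows from $t\ge\beta$.

ii) We have $\Phi_\lambda(W^+)\le m_t(A;W^+)$ for all $A$. As $\Phi$ is $\gamma$-strongly convex, this yields
\[
\Phi_\lambda(A)\ge\Phi_\lambda(W^+)+\tfrac12(\gamma-1/t)\|A-W^+\|^2 .
\]
Taking $A=W$ gives (W1). Also $\Phi_\lambda(W^+)\le\Phi_\lambda(A)\le m_\beta(A;W)$ by \eqref{major}, which is (W2). Again (W3) follows from $t\ge\beta$. \qed

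\subsection{Proof of Lemma \ref{L2}}
We write $f$, $a$, $T$, $\CC$, $S$ for $f_i$, $a_i$, $T_i$, $\CC_i(S_i)$, $S_{i-1}$. Since $U$ is the projection of $WV$,
\begin{equation}\label{proj}
\langle R,U'-U\rangle\ge0\qquad\forall U'\in\CC .
\end{equation}

i) Taking for $U'$ the point of $\CC$ of least norm gives $\langle R,U\rangle\le a\|R\|$. As $\supp W\subseteq T$,
\[
\langle G_W,W\rangle=\gamma\|W\|^2-\tau\langle R,U-R\rangle\ge\gamma\|W\|^2+\tau\|R\|^2-\tau a\|R\| .
\]

ii) We bound $f$ from below by a Lagrangian whose multiplier is a truncated residual. Let $\Lambda:=\tau R$ if $\|R\|\le a$, and $\Lambda:=\tau aR/\|R\|$ otherwise. Put $E:=\tau R-\Lambda$. By i), we have $\tau\|R\|(\|R\|-a)\le\|G_W\|\|W\|-\gamma\|W\|^2\le\|G_W\|^2/(4\gamma)$. Therefore
\begin{equation}\label{E}
\|E\|^2=\tau^2(\|R\|-a)_+^2\le\frac{\tau}{4\gamma}\|G_W\|^2 .
\end{equation}
For $z'=(W',U',V')\in\Omega_i$, put $R':=U'-W'V'$ and
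\[
\mathcal L(z'):=\langle\Lambda,R'\rangle-\frac{\|\Lambda\|^2}{2\tau}+\frac\gamma2\|W'\|^2+\frac\pi2\|V'-S\|^2
=f(z')-\frac{\|\tau R'-\Lambda\|^2}{2\tau}.
\]
The function $\mathcal L$ is quadratic. With $(\Delta W,\Delta U,\Delta V):=z'-z$, its exact expansion is
\begin{align*}
\mathcal L(z')-\mathcal L(z)={}&\langle\Lambda,\Delta U\rangle+\langle G_W+EV^\top,\Delta W\rangle+\langle G_V+W^\top E,\Delta V\rangle\\
&-\langle\Lambda,\Delta W\Delta V\rangle+\tfrac\gamma2\|\Delta W\|^2+\tfrac\pi2\|\Delta V\|^2 .
\end{align*}
Here we used $\supp\Delta W\subseteq T$, and $\Delta V=0$ if $i=1$. The first term is nonnegative by \eqref{proj}. In the first two cases of \eqref{cond}, we have $\Delta W\Delta V=0$. In the third case, $\|\Lambda\|\le\vartheta\sqrt{\gamma\pi}$. So in every case
\[
|\langle\Lambda,\Delta W\Delta V\rangle|\le\tfrac\vartheta2\big(\gamma\|\Delta W\|^2+\pi\|\Delta V\|^2\big).
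\]
It follows that
\begin{equation}\label{key}
\begin{split}
f(z')-f(z)\ge{}&\frac{\|\tau R'-\Lambda\|^2-\|E\|^2}{2\tau}+\langle G_W+EV^\top,\Delta W\rangle+\langle G_V+W^\top E,\Delta V\rangle\\
&+\frac{(1-\vartheta)\mu}2\big(\|\Delta W\|^2+\|\Delta V\|^2\big).
\end{split}
\end{equation}
Drop the term $\|\tau R'-\Lambda\|^2$, minimize the right-hand side over $\Delta W$ and $\Delta V$, and apply \eqref{E}. This gives
\[
f(z)-f(z')\le\frac{\|E\|^2}{2\tau}+\frac{\|G_W\|^2+\|G_V\|^2+2\rho^2\|E\|^2}{(1-\vartheta)\mu}
\le\Big(\frac98+\frac{\tau\rho^2}{2\gamma}\Big)\frac{\|G_W\|^2+\|G_V\|^2}{(1-\vartheta)\mu}.
\]
By \eqref{beta}, the factor in parentheses is at most $2/(\beta\gamma)$.

iii) Now $E=0$ by \eqref{E}, so $\Lambda=\tau R$. Then \eqref{key} gives
\[
f(z')-f(z)\ge\tfrac12(1-\vartheta)\mu\,\Sigma,\qquad\Sigma:=\|R'-R\|^2+\|\Delta W\|^2+\|\Delta V\|^2 .
\]
Since $\Delta U=R'-R+W'\Delta V+\Delta W\,V$, we have $\Sigma>0$ unless $z'=z$. If $\|W'\|\le\rho$, the same identity gives $\|\Delta U\|^2\le(1+2\rho^2)\Sigma$, and hence $\|z'-z\|^2\le4\rho^2\Sigma$. \qed

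\subsection{Descent in one sweep}
We record some facts that hold for all $\eps,\eta\ge0$. No block update increases $F_\eps$, so \eqref{bounds} holds at all iterates and at all intermediate points. In every layer, $U_i^{k+1}$ is the projection of $B_i^k$ onto $\CC_i(S_i^{k+1})$.

Let $D_k:=F^k-F^{k+1}$, so that $\sum_kD_k\le F^0$. Write $D_k=\sum_i(D'_{k,i}+D''_{k,i})$, where $D'_{k,i}\ge0$ is the decrease due to $(U_i,S_i)$ and $D''_{k,i}\ge0$ is the decrease due to $W_i$ and $V_{i-1}$. Put
\[
\hat z_i^k:=(W_i^k,U_i^{k+1},V_{i-1}^k),\qquad G_i^k:=\big(\nabla_W\Phi(W_i^k;U_i^{k+1},V_{i-1}^k)\big)_{\supp W_i^k},\qquad
\widetilde U_i^k:=\Pi_{\CC_i(S_i^k)}(B_i^k).
\]
Then
\begin{equation}\label{dec}
D'_{k,i}\ge\frac\tau2\|\widetilde U_i^k-U_i^k\|^2,\qquad
D''_{k,i}\ge\frac\mu2\|z_i^{k+1}-\hat z_i^k\|^2,\qquad
D''_{k,i}\ge\frac\beta2\|G_i^k\|^2 .
\end{equation}
For the first inequality, note that the update is at least as good as $(\widetilde U_i^k,S_i^k)$, and that $\|U_i^k-B_i^k\|^2\ge\|\widetilde U_i^k-B_i^k\|^2+\|\widetilde U_i^k-U_i^k\|^2$. The second follows from (W1) and the strong convexity of \eqref{subV}. The third is (W2) with $A=W_i^k-\beta G_i^k$, whose support lies in $\supp W_i^k$.

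The output rule also gives $D_k\ge\Gamma$. Finally, if $S_i^{k+1}=S_i^k$, then $U_i^{k+1}=\widetilde U_i^k$, and so
\begin{equation}\label{dz}
D'_{k,i}+D''_{k,i}\ge\frac\mu2\|z_i^{k+1}-z_i^k\|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
a) Here $a_i=0$. Lemma \ref{L2} i) at $\hat z_i^k$, with $T_i=\supp W_i^k$, gives $\|G_i^k\|\ge\gamma\|W_i^k\|$. By \eqref{dec},
\begin{equation}\label{DW}
D_k\ge\tfrac12\beta\gamma^2\|\CW^k\|^2 .
\end{equation}
Next we bound $F^{k+1}$ by the weights. For $0\le i<h$, let
\[
A_i^+:=\tfrac\pi2\|V_i^{k+1}-S_i^{k+1}\|^2,\qquad A_i^-:=\tfrac\pi2\|V_i^{k+1}-S_i^k\|^2 .
\]
Let $A_h^+:=\frac1{2N}\|Y-S_h^{k+1}\|^2$ and $A_h^-:=0$. Note that $A_0^-=0$.

Since $\eps=0$, the matrix $U=0$ is feasible for every pattern. Compare $(U_i^{k+1},S_i^{k+1})$ with $(0,S_i^k)$ if $i<h$, and with $(0,Y)$ if $i=h$. This gives
\[
A_i^+\le A_i^-+\tfrac12\tau\rho^2\|W_i^k\|^2 .
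\]
The projection onto a convex set containing $0$ does not increase norms, so $\|U_i^{k+1}\|\le\rho\|W_i^k\|$. Now compare $V_{i-1}^{k+1}$ with $S_{i-1}^k$ in \eqref{subV}; for $i=1$ the two coincide. This gives
\[
\tfrac\tau2\|U_i^{k+1}-W_i^{k+1}V_{i-1}^{k+1}\|^2+A_{i-1}^-\le\tfrac\tau2\|U_i^{k+1}-W_i^{k+1}S_{i-1}^k\|^2\le\tau\rho^2\big(\|W_i^k\|^2+\|W_i^{k+1}\|^2\big).
\]
When the last two displays are summed over $i\in[h]$, the terms $A_i^-$ cancel. By (W3), $g(\CW^{k+1})\le(\frac1{2\beta}+\frac\gamma2)\|\CW^{k+1}\|^2$. Together with \eqref{beta} and \eqref{DW}, we obtain
\[
F^{k+2}\le F^{k+1}\le\frac3{2\beta}\big(\|\CW^k\|^2+\|\CW^{k+1}\|^2\big)\le\frac3{\beta^2\gamma^2}(F^k-F^{k+2}).
\]
Thus $(1+\beta^2\gamma^2/3)F^{k+2}\le F^k$, which proves a).

b) We have $\beta\gamma\le1$, and $\log(1+x/3)\ge x/4$ on $[0,1]$. By a), $F^k<\lambda$ for every integer $k>1+8(\beta\gamma)^{-2}\log_+(F^0/\lambda)$. This forces $\CW^k=0$.

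Consider a sweep that starts with $\CW^k=0$. The only solution of \eqref{subOut} is $(U,S)=(0,Y)$. Then $\Phi_\lambda(0)=0$, so (W1) gives $W_h^{k+1}=0$, and \eqref{Veq} gives $V_{h-1}^{k+1}=S_{h-1}^k$. Now the only solution of \eqref{subIn} is $(0,S_{h-1}^k)$, and the argument repeats down to the first layer. Hence $F^{k+1}=0$, and every later sweep returns the same point. This point is a global minimizer because $F_0\ge0$.

Finally, take $U_h=tY$ with $t>0$ and set all other variables in \eqref{F} to zero. Then $F=\tau t^2N/2$, so $\inf F=0$.

c) Suppose that $(\CW,\CU,\CV)$ is stationary for $F$, and put $R_i:=U_i-W_iV_{i-1}$. Replacing $U_i$ by $tU_i$ with $t>0$ changes neither its step value nor its hardmax value. So $t=1$ minimizes $\|tU_i-W_iV_{i-1}\|^2$ over $t>0$, and hence $\langle R_i,U_i\rangle=0$. The gradient of $\Phi$ vanishes on $\supp W_i$, so
\[
0=\langle\nabla_W\Phi,W_i\rangle=\gamma\|W_i\|^2-\tau\langle R_i,U_i-R_i\rangle=\gamma\|W_i\|^2+\tau\|R_i\|^2 .
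\]
In particular, $W_h=0$ and $U_h=0$. The output sub-problem then has the value $(d_h-1)/2>0$ at $U_h$, and the value $\tau t^2N/2$ at $tY$. For small $t>0$, this contradicts the optimality of $U_h$. \qed

\subsection{Proof of Theorem \ref{T2}}
a) Monotonicity was shown above. Besides the map $H$ in \eqref{Veq}, we use
\[
Q(W,U,V):=\nabla_W\Phi(W;U,V)\,W^\top=\gamma WW^\top-\tau(U-WV)(WV)^\top .
\]
Consider the convex set where $\|W\|,\|V\|\le\rho$ and $\|U\|\le2\rho^2$. On it, $WV$ is bounded by $\rho^2$ and is $2\rho$-Lipschitz, while $U-WV$ is bounded by $3\rho^2$ and is $3\rho$-Lipschitz. So $H$ and $Q$ have Lipschitz constants $\pi+6\tau\rho^2\le L$ and $2\gamma\rho+9\tau\rho^3\le L$ there.

We claim that if a sweep $k\ge1$ is switching, then
\begin{equation}\label{claim}
D_j\ge\delta_0\quad\text{for some }j\in\{k-1,\ldots,k+h-1\}.
\end{equation}
At most $F^0/\delta_0$ indices satisfy $D_j\ge\delta_0$, and each of them serves at most $h+1$ values of $k$. Adding sweep $0$, we see that \eqref{claim} implies a). We prove the claim in three steps.

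\emph{Step 1: a support changes.} As $k\ge1$, both $W_i^k$ and $W_i^{k+1}$ satisfy (W3). Hence $\|W_i^{k+1}-W_i^k\|^2\ge2\beta\lambda$, and $D_k\ge\mu\beta\lambda\ge\delta_0$.

\emph{Step 2: $S_h$ changes.} We show that $\max\{D_{k-1},D_k\}\ge\delta_0$. If $\Gamma\ge\eta$, this follows from $D_k\ge\Gamma$. Otherwise exactly one sample $s$ changes its label, from $c$ to a label $c'\ne c$ of least cost. Let $b$ be the $s$th column of $B_h^k$, so that $\|b\|\le\rho^2$. Put $b_0:=1/(4\tau N(\eps+\rho^2))$.

Suppose first that $\|b\|\le b_0$. All the sets $\CK_j$ have the same distance from the origin, and it is at most $\eps$. Therefore any two of the numbers $\dist^2(b,\CK_j)$ differ by at most $4\|b\|(\eps+\|b\|)$. Every wrong label thus costs at least
\[
1/N-2\tau\|b\|(\eps+\rho^2)\ge1/(2N)
\]
more than the true label. So $c'$ is the true label, and $D_k\ge\Gamma\ge1/(2N)\ge\delta_0$.

Suppose now that $\|b\|>b_0$. We have $U_h^{k+1}=\widetilde U_h^k+\nu e_s^\top$, where $\nu:=\Pi_{\CK_{c'}}(b)-\Pi_{\CK_c}(b)$. Since $\langle\nu,e_{c'}-e_c\rangle\ge2\eps$, we get $\|\nu\|\ge\sqrt2\eps$. With $\tilde z:=(W_h^k,\widetilde U_h^k,V_{h-1}^k)$,
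\[
Q(\hat z_h^k)-Q(\tilde z)=-\tau\nu b^\top .
\]
By \eqref{dec}, we have $\|Q(\hat z_h^j)\|=\|G_h^j(W_h^j)^\top\|\le\rho\sqrt{2D_j/\beta}$ for every $j$, and also
\[
\|\tilde z-\hat z_h^{k-1}\|^2=\|\widetilde U_h^k-U_h^k\|^2+\|z_h^k-\hat z_h^{k-1}\|^2\le2(D_k+D_{k-1})/\mu .
\]
Consequently,
\begin{align*}
\sqrt2\,\tau\eps b_0&\le\|Q(\hat z_h^k)\|+\|Q(\hat z_h^{k-1})\|+L\|\tilde z-\hat z_h^{k-1}\|\\
&\le\Big(\frac{2\rho}{\sqrt\beta}+\frac{\sqrt2L}{\sqrt\mu}\Big)\sqrt{D_k+D_{k-1}}\le\sqrt{6K(D_k+D_{k-1})}.
\end{align*}
This gives $D_k+D_{k-1}\ge\eps^2/(48KN^2(\eps+\rho^2)^2)\ge2\delta_0$.

\emph{Step 3: $S_i$ changes for some $i<h$.} Equation \eqref{Veq} says that $H(z_{i+1}^{j+1})=\pi S_i^j$ for every $j\ge0$. Hence
\[
\pi\le\pi\|S_i^{k+1}-S_i^k\|\le L\|z_{i+1}^{k+2}-z_{i+1}^{k+1}\| .
\]
If sweep $k+1$ leaves $S_{i+1}$ unchanged, then \eqref{dz} gives $D_{k+1}\ge\mu\pi^2/(2L^2)\ge\pi^2/(2K)\ge\delta_0$. Otherwise we repeat the argument with $(i+1,k+1)$ in place of $(i,k)$. In this way, either we find $j\le k+h-i$ with $j>k$ and $D_j\ge\delta_0$, or $S_h$ changes in sweep $k+h-i$. In the second case Step 2 applies to that sweep. This proves \eqref{claim}.

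\medskip
b) By a), there is $k_0\ge1$ from which on the pattern and the supports $T_i$ are fixed. The rest of this part follows the standard KL argument \cite{AB09,ABS13}. Let $\Psi$ be $\sum_if_i$ plus the indicator function of the polyhedron $\prod_i\Omega_i$. Put $z^k:=(z_1^k,\ldots,z_h^k)$. For $k\ge k_0$, the difference $F^k-\Psi(z^k)$ is constant, and \eqref{dz} gives $D_k\ge\frac\mu2\|z^{k+1}-z^k\|^2$.

We exhibit a small subgradient of $\Psi$ at $z^{k+1}$. Its $V$-components are zero, by \eqref{Veq}. The matrix $B_i^k-U_i^{k+1}$ is normal to $\CC_i(S_i)$ at $U_i^{k+1}$, so we may take $\tau(B_i^k-B_i^{k+1})$ as the $U_i$-component. As the $W_i$-component we take $(\nabla_W\Phi(z_i^{k+1}))_{T_i}$, which differs from $G_i^k$ by $O(\|z^{k+1}-z^k\|)$. By (W2) and the convexity of $\Phi=\Phi(\,\cdot\,;U_i^{k+1},V_{i-1}^k)$,
\[
\tfrac\beta2\|G_i^k\|^2\le\Phi(W_i^k)-\Phi(W_i^{k+1})\le\|G_i^k\|\,\|W_i^{k+1}-W_i^k\| .
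\]
Altogether, $\dist(0,\partial\Psi(z^{k+1}))=O(\|z^{k+1}-z^k\|)$.

We use the \L ojasiewicz inequality in the following form; see \cite[Theorem 3.1]{BDL07} and \cite[Lemma 6]{BST14}. Let $\Psi$ be semi-algebraic and continuous on its closed domain, and let it equal a constant $\Psi^\infty$ on a compact set. Then there are $\alpha\in(1/2,1)$ and $C>0$ such that
\[
(\Psi(z)-\Psi^\infty)^\alpha\le C\,\dist(0,\partial\Psi(z))
\]
whenever $z$ is close enough to that set and $\Psi(z)-\Psi^\infty$ is positive and small enough.

Apply this to the set of accumulation points of the bounded sequence $\{z^k\}$, and put $r_k:=\Psi(z^k)-\Psi^\infty\downarrow0$. If some $r_k$ is zero, the sequence is constant from then on. Otherwise, $r_{k+1}^{2\alpha}\le C'(r_k-r_{k+1})$ for some $C'>0$ and all large $k$. It follows that
\[
r_{k+1}^{1-2\alpha}-r_k^{1-2\alpha}\ge
\begin{cases}
(2\alpha-1)(r_k-r_{k+1})r_k^{-2\alpha}\ge(2\alpha-1)/(4C'),&r_k\le2r_{k+1},\\
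(2^{2\alpha-1}-1)\,r_{k_0}^{1-2\alpha},&r_k>2r_{k+1}.
\end{cases}
\]
Hence $r_k=O(k^{-1-2p})$ with $p:=(1-\alpha)/(2\alpha-1)>0$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=k}^{2k-1}\|z^{j+1}-z^j\|\le\sqrt{2kr_k/\mu}=O(k^{-p}).
\]
Summing over $k,2k,4k,\ldots$ shows that the sequence has finite length and converges to some feasible $Z^*$ at the rate $O(k^{-p})$. By (W3), $\supp W_i^*=T_i$.

It remains to prove stationarity. For $k\ge k_0$ no label changes, so $\Gamma=0$ and the output rule solves \eqref{subOut} exactly. Sub-problems \eqref{subIn} and \eqref{subV} are always solved exactly. Their feasible sets do not depend on $k$, and their objectives are jointly continuous in the variables and the data. We may therefore pass to the limit in the comparison with any fixed competitor. This gives the first condition of Definition \ref{D2}. The supports are constant, so we may also pass to the limit in (W2). We get $m_\beta(W_i^*;W_i^*)\le m_\beta(A;W_i^*)$ for all $A$, which means $W_i^*\in\mathcal P_\beta(W_i^*)$.

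\medskip
For c) and d) we need two further facts.

\emph{Contraction.} Suppose that sweep $k$ is non-switching and that \eqref{cond} holds at every $\hat z_i^k$. At that point $G_W=G_i^k$, and for $i\ge2$ we have $G_V=H(\hat z_i^k)-H(z_i^{k+1})$. By \eqref{dec},
\[
\|G_W\|^2+\|G_V\|^2\le(2/\beta+2L^2/\mu)D''_{k,i}\le2KD''_{k,i}.
\]
Lemma \ref{L2} ii) gives $f_i(\hat z_i^k)-\min_{\Omega_i}f_i\le\kappa(\vartheta)D''_{k,i}$. Also $f_i(z_i^k)-f_i(\hat z_i^k)=D'_{k,i}$ and $\kappa(\vartheta)\ge1$. Summing over $i$ yields $\gap(Z^k)\le\kappa(\vartheta)D_k$, and hence
\begin{equation}\label{contr}
\gap(Z^{k+1})=\gap(Z^k)-D_k\le\big(1-1/\kappa(\vartheta)\big)\gap(Z^k).
\end{equation}

\emph{Local minimality.} Suppose that each $\bar z_i$ is the unique solution of \eqref{layer}, for a given pattern and given sets $T_i$. Then the resulting point $\bar Z$ is a strict local minimizer of \eqref{Fe}. Indeed, a nearby feasible point $Z\ne\bar Z$ has the same pattern, and its supports contain those of $\bar Z$. If one of them is strictly larger, then the extra cost $\lambda$ exceeds the small change in $\sum_if_i$. If all supports are equal, then $z_i\in\Omega_i$ for all $i$, and \eqref{split} gives $F_\eps(Z)>F_\eps(\bar Z)$.

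\medskip
c) By stationarity, each $z_i^*$ satisfies the hypotheses of Lemma \ref{L2} with $G_W=0$ and $G_V=0$. Let $R_i^*$ be its residual. If $T_i\ne\emptyset$, then $W_i^*\ne0$, and part i) of the lemma gives $\|R_i^*\|<a_i$. Since $\theta\le1$, there is $\vartheta<1$ such that
\[
\tau\|R_i^*\|<\vartheta\sqrt{\gamma\pi}\qquad\text{for all }i\ge2\text{ with }T_i\ne\emptyset .
\]
So \eqref{cond} holds at every $z_i^*$. As $\hat z_i^k\to z_i^*$, it also holds at every $\hat z_i^k$ for large $k$. By Lemma \ref{L2} iii), each $z_i^*$ is the unique solution of \eqref{layer}, which proves both statements about minimality. The same part of the lemma gives
\[
\|Z^k-Z^*\|^2\le\frac{8\rho^2}{(1-\vartheta)\mu}\gap(Z^k),\qquad k\ge k_0 .
\]
The right-hand side decays geometrically by \eqref{contr}.

\medskip
d) Now \eqref{cond} always holds with $\vartheta=\theta$, so \eqref{contr} holds in every non-switching sweep. The switching sweeps cut the sequence into at most $M+1$ runs of consecutive iterates. The gap is at most $F^0$ at the start of a run, and at most $e^{-j/\kappa(\theta)}F^0$ after $j$ sweeps of that run. So each run contains at most $1+\kappa(\theta)\log_+(F^0/\delta)$ iterates with gap above $\delta$. This proves \eqref{count}.

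Given $Z^k$, let $\bar Z$ have the same pattern and consist of solutions of its layer problems. Then $F_\eps(\bar Z)\le F^k$, so \eqref{bounds} holds at $\bar Z$. By optimality, each $\bar z_i$ satisfies the hypotheses of Lemma \ref{L2} iii). Hence $\bar Z$ is a strict local minimizer, and $\|Z^k-\bar Z\|^2\le8\rho^2\gap(Z^k)/((1-\theta)\mu)$. \qed

\subsection{Proof of Theorem \ref{T3}}
We construct an instance on which BCD is gradient descent for a function of two variables with a degenerate minimizer.

\emph{The instance.} Choose an odd $N\ge3$ such that $p_*:=\theta\sqrt{1-N^{-2}}>1$. Put $\xi:=2N^2(p_*-1)$ and
\[
h=2,\quad d_0=1,\quad d_1=d_2=2,\quad\eps=\sqrt2,\quad\tau=1/N,\quad\pi=\tau/\xi,\quad\gamma=\xi/\theta^2 .
\]
Then $a_2=\sqrt N$, and \eqref{theta} has the prescribed value. All inputs equal $\sqrt\gamma$. Take $\sigma\in\{\pm1\}^N$ with $\sum_s\sigma_s=1$. Let $y_s=e_1$ if $\sigma_s=1$, and $y_s=e_2$ otherwise. With $\omega:=(e_1-e_2)/\sqrt2$, we have $\CC_2(Y)=\{U:\sigma_s\omega^\top U_{:s}\ge1\ \forall s\}$.

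For $w\in\R^2$, put
\[
q_\pm:=w_1\pm w_2,\qquad p:=1+\xi\|w\|^2,\qquad r:=(\sigma-q_+\mathbf 1)/p\in\R^N .
\]
Define the feasible point $Z(w)$ as follows. The pattern $S_1$ is the all-ones matrix, $S_2=Y$, and
\[
W_1=\frac{\eps}{2\sqrt\gamma}(1,1)^\top,\qquad U_1=\eps S_1,\qquad V_1=S_1+\xi wr^\top,\qquad W_2=\omega w^\top,\qquad U_2=\omega\sigma^\top .
\]
Then $U_2-W_2V_1=\omega r^\top$, so $V_1$ satisfies \eqref{Veq}. If $w_1w_2\ne0$, then $F_\eps(Z(w))$ equals a constant plus
\[
\varphi(w):=\frac{\tau p}2\|r\|^2+\frac\gamma2\|w\|^2=\frac{(q_+-1/N)^2+1-N^{-2}}{2p}+\frac{p-1}{2\theta^2}.
\]
Differentiation gives
\begin{equation}\label{grad}
\nabla\varphi(w)=\frac{q_+-1/N}{p}(1,1)^\top+(\gamma-\tau\xi\|r\|^2)w=\gamma w-\tau V_1r .
\end{equation}

\emph{The minimizer.} As a function of $(q_+,p)\in\R\times(0,\infty)$, the last expression for $\varphi$ has the single critical point $(1/N,p_*)$, which is its unique minimizer. The only $w$ with these values is $w^*:=(1,1)^\top/(2N)$. So $w^*$ is the unique minimizer of the coercive function $\varphi$. Off the diagonal $w_1=w_2$, the map $w\mapsto(q_+,p)$ is a local diffeomorphism, so $\varphi$ has no critical point there. On the diagonal, $\varphi$ is a nonconstant rational function. Hence $w^*$ is an isolated critical point.

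\emph{One sweep.} At $w^*$ we have $0<\sigma_sr_s<4/3$ for all $s$. Fix a closed ball $\mathbb B$ around $w^*$ on which
\[
0<\sigma_sr_s<\sqrt2,\qquad1/(4N)\le w_j\le1\qquad\text{for all }s,j .
\]
Choose a step size $t>0$ with $t\le1/(\tau\|V\|_2^2+2\gamma)$ for $V=X$ and for all $V=V_1(w)$, $w\in\mathbb B$. Then choose $\lambda$ with $\sqrt{2t\lambda}<\min\{1/(4N),\|W_1\|\}$. Suppose that $w$ and $w^+:=w-t\nabla\varphi(w)$ lie in $\mathbb B$. A sweep from $Z(w)$ then proceeds as follows.
\begin{itemize}
\item The $s$th column of $B_2$ is $(\sigma_s-r_s)\omega$, and its projection for the true label is $\sigma_s\omega$. The true label costs $\tau r_s^2/2<1/N$, which is less than the cost of the wrong label. So $(U_2,S_2)$ is unchanged.
\item By \eqref{grad}, the gradient in $W_2$ is $\omega\nabla\varphi(w)^\top$. No column is set to zero, so $W_2$ becomes $\omega(w^+)^\top$. Then $V_1$ becomes $V_1(w^+)$.
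\item All entries of $B_1$ equal $\eps/2$. Consider an entry $v=1+\xi w_jr_s$ of the new $V_1$, with $w$ and $r$ now evaluated at $w^+$. The state $0$ costs $\pi(v-\frac12)+\tau\eps^2=\frac\pi2+\tau(w_jr_s+2)>0$ more than the state $1$. So $(U_1,S_1)$ is unchanged.
\item The gradient in $W_1$ is zero because $\tau N=1$. So $W_1$ is unchanged.
\end{itemize}
Thus the sweep maps $Z(w)$ to $Z(w^+)$, and $\varphi(w^+)\le\varphi(w)$ because BCD is a descent method.

\emph{The rate.} By \eqref{grad},
\[
q_-(w^+)=\chi(w)\,q_-(w),\qquad\chi(w):=1-t(\gamma-\tau\xi\|r\|^2).
\]
At $w^*$ we have $\tau\|r\|^2=(1-N^{-2})/p_*^2=\theta^{-2}$, so $\chi(w^*)=1$. Choose $\delta>0$ so small that the level set $\{\varphi\le\varphi(w^*)+\delta\}$ has three properties: it and its image under $w\mapsto w^+$ lie in $\mathbb B$; it contains no critical point other than $w^*$; and $\chi\ge1/2$ on it.

Start from $Z(w^0)$, where $w^0$ lies in this level set and $q_-(w^0)\ne0$. Then $Z^k=Z(w^k)$ with $w^k$ in the level set for all $k$. By Theorem \ref{T2}, $w^k$ converges. Its limit is a critical point of $\varphi$, and so equals $w^*$.

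Suppose that $\sum_k\|w^k-w^*\|<\infty$. Since $\chi$ is smooth, $\sum_k|\chi(w^k)-1|<\infty$. The product $\prod_k\chi(w^k)$ then converges to a nonzero number, which contradicts $q_-(w^k)\to q_-(w^*)=0$. Therefore $\sum_k\|Z^k-Z^*\|\ge\sum_k\|w^k-w^*\|=\infty$. \qed

\subsection{Proof of Theorem \ref{T4}}
Both $P(\CW)-g(\CW)$ and $F_\eps(Z)-g(\CW)$ are sums over the samples, so it suffices to compare the terms of one sample $s$. If its forward pass produces $(S_i)_{:s}$ in every layer, then the two loss terms agree, and the penalty terms are nonnegative.

Otherwise, let $i$ be the first layer in which it does not. Let $u$, $v$, and $\bar v$ be the $s$th columns of $U_i$, $V_{i-1}$, and $S_{i-1}$. The true pre-activation in layer $i$ is $W_i\bar v$. If $i<h$, then some entry of $u-W_i\bar v$ has modulus at least $\eps$. If $i=h$ and $(S_h)_{:s}=e_c$, then $\langle u-W_h\bar v,e_c-e_j\rangle\ge\eps$ for some $j\ne c$. In both cases, the Cauchy--Schwarz inequality gives
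\[
\frac{\eps^2}2\le\|u-W_i\bar v\|^2\le\Big(\frac1\tau+\frac{\|W_i\|^2}\pi\Big)\big(\tau\|u-W_iv\|^2+\pi\|v-\bar v\|^2\big).
\]
We have $\|W_i\|^2\le2F^0/\gamma$. By \eqref{exact}, the penalty terms of sample $s$ therefore add up to at least $d_h/(2N)$. Its loss in $P$ is at most $d_h/(2N)$, since the label and the prediction both lie in $\{0,1\}^{d_h}$. \qed

\begin{thebibliography}{99}
\bibitem{MP43} W. S. McCulloch and W. Pitts, ``A logical calculus of the ideas immanent in nervous activity,'' \emph{Bull. Math. Biophys.}, vol. 5, 1943.
\bibitem{ZZLX} H. Zhang, S. Zhou, G. Y. Li, and N. Xiu, ``0/1 deep neural networks via block coordinate descent,'' arXiv:2206.09379.
\bibitem{CW14} M. \'A. Carreira-Perpi\~n\'an and W. Wang, ``Distributed optimization of deeply nested systems,'' in \emph{AISTATS}, 2014.
\bibitem{Taylor16} G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, and T. Goldstein, ``Training neural networks without gradients: A scalable ADMM approach,'' in \emph{ICML}, 2016.
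\bibitem{ZB17} Z. Zhang and M. Brand, ``Convergent block coordinate descent for training Tikhonov regularized deep neural networks,'' in \emph{NeurIPS}, 2017.
\bibitem{Zeng19} J. Zeng, T. T.-K. Lau, S. Lin, and Y. Yao, ``Global convergence of block coordinate descent in deep learning,'' in \emph{ICML}, 2019.
\bibitem{AB09} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol. 116, 2009.
\bibitem{ABS13} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{BST14} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{XBX} J. Xu, C. Bao, and W. Xing, ``Convergence rates of training deep neural networks via alternating minimization methods,'' arXiv:2208.14318.
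\bibitem{Aki25} S. Akiyama, ``Block coordinate descent for neural networks provably finds global minima,'' in \emph{NeurIPS}, 2025, arXiv:2510.22667.
\bibitem{Ergen23} T. Ergen, H. I. Gulluk, J. Lacotte, and M. Pilanci, ``Globally optimal training of neural networks with threshold activation functions,'' arXiv:2303.03382.
\bibitem{FD18} A. L. Friesen and P. Domingos, ``Deep learning as a mixed convex-combinatorial optimization problem,'' in \emph{ICLR}, 2018.
\bibitem{EL26} V. Elser and M. K. Lal, ``Learning with Boolean threshold functions,'' arXiv:2602.17493.
\bibitem{Zheng26} K. Zheng, J. Liu, Y. Wang, and J.-S. Pang, ``Solving constrained affine Heaviside composite optimization problems by a progressive IP approach,'' arXiv:2605.06020.
\bibitem{BB06} A. Beck and A. Ben-Tal, ``On the solution of the Tikhonov regularization of the total least squares problem,'' \emph{SIAM J. Optim.}, vol. 17, 2006.
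\bibitem{BST16} A. Beck, S. Sabach, and M. Teboulle, ``An alternating semiproximal method for nonconvex regularized structured total least squares problems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 37, 2016.
\bibitem{BM03} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol. 95, 2003.
\bibitem{CS01} K. Crammer and Y. Singer, ``On the algorithmic implementation of multiclass kernel-based vector machines,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2001.
\bibitem{BH19} A. Beck and N. Hallak, ``Optimization problems involving group sparsity terms,'' \emph{Math. Program.}, vol. 178, 2019.
\bibitem{BDL07} J. Bolte, A. Daniilidis, and A. Lewis, ``The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol. 17, 2007.
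\end{thebibliography}

\end{document}
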